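# SIEVE: Exact Worst-Case Top-$k$ Selection with an Asymptotically Optimal Number of AND Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure nearest neighbor search ends by selecting the $k$ smallest of $n$ secret $b$-bit numbers. In a garbled circuit, the cost of this step is the number of AND gates. The SANNS system lowers it by shuffling the numbers and accepting errors. Where it cannot afford to shuffle, it spends about $2bnk$ gates.

In this paper, we show that exactness on every input order is asymptotically free. We introduce SIEVE, a deterministic circuit that returns the sorted top-$k$ using $(1+\varepsilon)bn+O(n+bk\operatorname{polylog}n)$ AND gates, for any fixed $\varepsilon>0$. We also prove that every circuit needs $b(n-1)$ AND gates, and $(b-\lceil\log(k+1)\rceil)(n+k-2)$ when $k<n$.

The multiplicative complexity of top-$k$ selection is therefore $(1+o(1))bn$ when $b,n\to\infty$ and $k\le n/(\log n)^{\omega(1)}$. This is half of what the standard circuit spends on a single minimum. For long keys, no such bound holds unless $k=o(n)$.

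## 1 Introduction

The *top-$k$ selection problem*, denoted $\mathrm{MIN}_n^k$, takes $n$ integers of $b$ bits each and returns the $k$ smallest in sorted order. It appears in auctions, biometric matching and similarity search. When the integers are private, one typically garbles a circuit for it. XOR gates are free to garble [11], so the circuit's cost is its number of AND gates.

Chen, Chillotti, Dong, Poburinnaya, Razenshteyn and Riazi [6] identify this step as a bottleneck of secure nearest neighbor search. Their system, SANNS, shuffles the numbers, splits them into bins, and keeps one minimum per bin. This has two drawbacks. The answer can be wrong, and a wrong answer reveals points outside the true top-$k$. Also, the points fetched from oblivious RAM are secret-shared, so neither party can shuffle them locally. For these points SANNS uses $nk$ comparators.

We ask what an exact circuit really has to pay, including the leading constant. A comparator spends about two AND gates per bit: one to compare and one to move. We show that a single gate can do both jobs, even when an adversary orders the input and no error is allowed.

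**Cost model** Circuits consist of binary AND gates, binary XOR gates and constants. They use no randomness and must be correct on all inputs. Only AND gates are counted. Logarithms are base 2, and $n\ge2$.

### 1.1 Specific Contributions

SIEVE compares each item with a running threshold using a chain of AND gates, one per bit. A few items are kept in a *stash*. For these, a small auxiliary circuit holds the chain open, so that it copies the item. Doing so disrupts the chains of nearby items, and an exact circuit cannot discard any of them. We arrange that each disrupted item loses only one digit per block of digits, and we recover that digit from a checksum.

In summary:

- We design a circuit that compares many items and copies an arbitrary sparse set of others through the same gates (Lemma 2).
- We use it to select the exact top-$k$ with $1+\varepsilon$ AND gates per input bit, for $k$ up to $n/\operatorname{polylog}n$ (Theorem 1).
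- We prove that this constant is optimal, and that for long keys nearly every *output* bit costs one further gate (Theorem 2).

The upper bound is asymptotic. We have not implemented it and claim no speed-up at the sizes tested in [6].

### 1.2 Related Work

We group earlier circuits by how they handle the keys.

**Comparator networks** The standard circuit for $k=1$, due to Kolesnikov, Sadeghi and Schneider [10], has about $2bn$ AND gates. We know of no published circuit with a smaller leading constant as $b$ grows. For larger $k$, every exact network needs $(n-k)\lceil\log(k+1)\rceil$ comparators [1]. Cong et al. [7] optimize exact networks for secure classification.

**Other exact circuits** Kurosawa and Ogata [12] process all keys in parallel from the top bit down, with a flag marking each remaining candidate. We borrow this organization. Asharov, Lin and Shi [2] select the $k$ smallest with $bn\cdot\operatorname{poly}(\log^*n)$ gates, and with $O(bn)$ gates for most $b$. Their bound counts XOR gates too, which ours does not, but it leaves the leading constant unspecified.

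**Other correctness guarantees** Leighton, Ma and Suel [13] study selection networks that succeed on most input orders, as the binning circuit of [6] does. Panther [14] speeds up secure approximate search by combining several cryptographic primitives. Our lower bounds concern circuits and do not constrain such mixed protocols.

**Lower bounds** The bound $b(n-1)$ is immediate from Schnorr's degree bound [18]. Our second bound builds on the substitution method [16]. Boyar and Find [4] proved a bound of similar shape, $2N-3$, for a different function with $N$ input and $N$ output bits.

## 2 Preliminaries

### 2.1 Lists

Our circuit has two constant parameters, $L$ and $m$. We write $\tilde O(x)$ for $O(x\log^\gamma n)$. Here $\gamma$ is an absolute constant, while the hidden factor may depend on $L$ and $m$.

A *list of capacity $s$* is an array of $s$ records of $O(\log n)$ bits, some of which may be marked empty. A multitape Turing machine can sort, filter and join lists, and distribute their records into padded buckets, in quasi-linear time. Time $T$ on such a machine yields circuits of size $O(T\log T)$ [17]. Hence each of these operations costs $\tilde O(x)$, where $x$ is the total capacity of its inputs and outputs.

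### 2.2 Sparse Reads and Writes

We use the following fact [8, Chapter 10], [9]. Given distinct nonzero field elements $\beta_1,\dots,\beta_s$, a straight-line program with $s\operatorname{polylog}s$ field operations solves a linear system with the Vandermonde matrix $(\beta_i^j)_{1\le i\le s,\,0\le j<s}$. The same holds for its transpose.

Together with Reed–Solomon syndromes, this gives three subroutines.

**Lemma 1.** *Fix $I\subseteq[n]$ and $s\le n$. Let $U$ be an input list of capacity $s$ containing distinct elements of $I$.*

- **Read.** *Given $y\in\mathbb F_2^I$ that vanishes outside $U$, one can attach $y_u$ to each record $u$ at cost $\tilde O(s)$.*
- **Write.** *Given one bit per record, one can produce $z\in\mathbb F_2^I$ agreeing with these bits on $U$ at cost $\tilde O(s)$. The other coordinates are unspecified, except that $z=0$ if $U$ is empty.*
- **Support.** *Suppose that $C$ divides $n$ and $Cs\le n$. Given $y\in\mathbb F_2^n$ of weight at most $s$, one can list its support at cost $n+\tilde O(n/C+Cs)$.*

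We defer the proof to Appendix A.

## 3 Exact Top-$k$ Selection

We split each key into *digits* of $L$ bits, most significant first, and call $m$ consecutive digits a *block*. Round $d$ of a block processes its $d$-th digit for all items. Figure 1 lists the parameters.

| Parameter | Description |
|---|---|
| $L$ | bits per digit, a power of four |
| $m$ | digits per block |
| $C$ | sparsity parameter, a power of two that is polylogarithmic in $n$ |
| $s_1$ | $k$ rounded up to a power of two |
| $s_{d+1}=2^{L+2}C^2s_d$ | stash capacity after round $d$ |
| $K_d=2C^2s_d$ | number of items processed together in round $d$ |

*Figure 1: Parameters of SIEVE.*

### 3.1 Comparing and Copying with the Same Gates

Let $x_{i,1},\dots,x_{i,L}$ be the bits of the current digit of item $i$, and let $\theta_1,\dots,\theta_L$ be those of a threshold. Almost all AND gates of SIEVE have the form

$$t_{i,j}=(t_{i,j-1}+z_{i,j})\,(1+x_{i,j}+\theta_j)\qquad\text{over }\mathbb F_2. \tag{1}$$

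If $t_{i,0}=1$ and the control bits $z_{i,j}$ are zero, the chain finds the first bit where the item differs from the threshold. If instead $z_{i,j}=1+t_{i,j-1}$, the chain reveals every bit of the digit.

We cannot afford a gate for each control bit. We therefore produce these bits with Write, which also puts arbitrary values on other chains. The next lemma confines this disturbance to a small set $Q$.

**Lemma 2 (Scan).** *Let $C\ge2$ and $s$ be powers of two. Let $G$ be a group of $K=2C^2s$ consecutive items, where $L\le K\le n$. There is a circuit that takes digits $x_i$ and flags $a_i$ for $i\in G$, a threshold $\theta$, and a list $U\subseteq G$ of capacity $s$. It outputs:*

1. *the digit $x_u$, attached to each record $u\in U$;*
2. *the indicator vector of a set $Q$ with $U\subseteq Q\subseteq G$ and $|Q|\le C^2|U|$;*
3. *bits $\mathrm{eq}_i$ and $\mathrm{less}_i$, which equal $[x_i=\theta]$ and $[x_i<\theta]$ if $a_i=1$ and $i\notin Q$, and are zero otherwise.*

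*Its cost is at most $K(L+2L^{0.91}+3)+\tilde O(K/C)$.*

The proof is in Appendix A.

### 3.2 Thresholds and the Stash

Every item is *stashed*, *active* or *dead*. Its *prefix* is the part of its key processed so far. All active items have the same prefix, and dead items are known to be outside the top-$k$.

A round scans the groups one after another, starting from the largest threshold. It lowers the threshold by one each time at least $k$ items have been found below it. These items join the stash, as do the active items whose chains were disturbed. There are only $2^L$ thresholds, so few items join, whatever the input order.

Reading the new members in the next round disturbs further items. The stash can thus grow by a polylogarithmic factor per round, and we enlarge the groups to match.

### 3.3 Checksums and Cleanup

An item that joins the stash in round $d$ loses its $d$-th digit. Its earlier digits are known because it was active, and its later digits are copied by Scan. The XOR of its $m$ digits therefore determines the missing one. Fetching these checksums costs about $1/m$ gates per input bit.

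After each block we shrink the stash back to $k$ *leaders*. We do not store their prefixes. Each leader has a *label*, which is the number of leaders with a strictly smaller prefix.

### 3.4 Putting It All Together

```
Algorithm 1: SIEVE

S ← {1,…,k}, all with label 0; every other item is active
for each block:
    h ← label of the k-th leader
    for d = 1,…,m:                                     # round d
        θ ← 2^L − 1;  r ← 0;  F ← ∅
        for each group G of K_d consecutive items:
            θ_G ← θ
            run Scan on digit d with the active flags, θ and U = S ∩ G
            add to F the active items of Q and the items with less_i = 1
            r ← r + #{i ∈ G : less_i = 1}
            if r ≥ k:  θ ← θ − 1;  r ← 0
        τ_d ← θ
        item i of group G stays active iff eq_i = 1 and θ_G = τ_d
        add the items of F to S, recording the round d and the label h
    # cleanup
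    recover the current block of every item of S using its checksum
    sort S by the pair (label, block); the first k are the new leaders
    output their blocks as the next blocks of the k answers
    κ ← pair of the k-th leader
    if κ ≠ (h, τ_1…τ_m): all active items die
    non-leaders of S become active if their pair is κ, and die otherwise
    S ← the leaders, relabeled according to their pairs
output the positions of the leaders
```

**Theorem 1.** *For every $\varepsilon>0$ there is a constant $c$ with the following property. For all $b$, $n$ and $1\le k\le n$, there is a circuit for $\mathrm{MIN}_n^k$ with at most*

$$(1+\varepsilon)\,bn+cn+c\,bk\log^c n$$

*AND gates. It also outputs $k$ distinct input positions holding the returned values.*

**Theorem 2.** *Every circuit for $\mathrm{MIN}_n^k$ has at least $b(n-1)$ AND gates. If $k<n$, it has at least*

$$\bigl(b-\lceil\log(k+1)\rceil\bigr)\,(n+k-2).$$

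We defer the proofs to Appendices B and C.

For $b,n\to\infty$ and $k\le n/(\log n)^{\omega(1)}$, the two theorems show that the optimal cost is $(1+o(1))bn$. This covers, for example, all $k\le n^{0.99}$. Conversely, when $b=\omega(\log n)$, Theorem 2 rules out that cost unless $k=o(n)$. (For $k=n$, ignore the last output.)

## 4 Secure Protocol for Top-$k$ Selection

The functionality $\mathcal F_{\mathrm{TOPk}}$ of [6] receives additive shares of $b_{\mathrm d}$-bit distances and XOR shares of $b_{\mathrm{pid}}$-bit IDs. We implement it with the following circuit.

1. Add the shares, using at most $b_{\mathrm d}n$ AND gates, and drop $r$ low-order bits as in [6].
2. Append each ID to its distance, so that ties are broken by ID.
3. Apply Theorem 1 with $b=b_{\mathrm d}-r+b_{\mathrm{pid}}$, and mask the outputs with random values supplied by the server.

Garbling this circuit is secure against semi-honest parties [15]. The protocol needs no shuffle, so it applies to the points retrieved from oblivious RAM. Its selection step is exact and so adds no leakage from approximation.

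## 5 Comparison with Prior Work

Table 1 compares selection costs, charging $2b$ AND gates per comparator.

| Circuit | Input order | Answer | AND gates |
|---|---|---|---|
| Naive [6] | any | exact | $2bnk$ |
| Tournament, $k=1$ [10] | any | exact | $2b(n-1)$ |
| Any comparator network [1] | any | exact | $\ge 2b(n-k)\lceil\log(k+1)\rceil$ |
| Selection [2], then sorting | any | exact | $O(bn\operatorname{poly}(\log^*n)+bk\log k)$ |
| Binning [6] | random | exact with probability $1-\delta$ | $2b(n+k^3/\delta)$ |
| **SIEVE** | any | exact | $(1+\varepsilon)bn+O(n+bk\log^cn)$ |

*Table 1: Circuits for top-$k$ selection.*

## 6 Conclusions and Future Directions

We determined the leading constant in the AND complexity of exact top-$k$ selection for $k$ up to $n/(\log n)^{\omega(1)}$. Several questions remain.

- Can an exact circuit substantially beat $2bn$ at practical sizes, such as $b=24$ and $n=10^6$?
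- For long keys, does one gate per bit suffice for every $k=o(n)$?
- What is the constant for the median alone? Our upper bound needs a sparse stash, and our second lower bound needs many outputs.

## A Proofs for the Subroutines

**Proof of Lemma 1.** Work in the field of size $2^{\lceil\log(2n+1)\rceil}$ with a polynomial basis. A field operation costs $\tilde O(1)$. For $1\le i\le2n$, let $\alpha_i$ be the element whose coordinates are the binary digits of $i$. Give the $j$-th slot of $U$ the point $\alpha_u$ if it holds $u$, and $\alpha_{n+j}$ if it is empty. These $s$ points are distinct and nonzero.

*Read.* The sums $\sum_{i\in I}y_i\alpha_i^j$ for $0\le j<s$ are fixed $\mathbb F_2$-linear functions of $y$, so they are free. Since $y$ vanishes outside $U$, they give a transposed Vandermonde system on the slot points. Its unique solution is $y_u$ in occupied slots and zero in empty ones.

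*Write.* Interpolate the polynomial $P$ of degree below $s$ that takes the prescribed bits at occupied slots and zero at empty ones. Let $z_i$ be the lowest bit of $P(\alpha_i)$. This is a fixed $\mathbb F_2$-linear function of the coefficients of $P$, so it is free. If $U$ is empty, then $P=0$.

*Support.* Split $[n]$ into chunks of length $C$ and compute the OR of $y$ on each, with at most $n$ gates in total. List the at most $s$ nonzero chunks and expand them into a list of capacity $Cs$. Apply Read and delete the records with value zero. ∎

**Proof of Lemma 2.**

*Intervals.* We apply the Calderón–Zygmund decomposition [5] at two densities. The *dyadic intervals* are those obtained from $G$ by repeated halving. For $D\in\{C,C^2\}$, call a dyadic interval $I$ *$D$-dense* if $|U\cap I|\ge|I|/D$. The whole group is not $D$-dense, since $|U|\le K/(2C^2)$.

The maximal $D$-dense intervals are disjoint. They cover $U$ and have length at least $D$, because the dyadic interval of length $D$ around any point of $U$ is $D$-dense. The parent of a maximal one is not $D$-dense, so each maximal one satisfies

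$$|I|/D\ \le\ |U\cap I|\ <\ 2|I|/D. \tag{2}$$

Call the maximal $C$-dense intervals *cores* and let $W$ be their union. Call the maximal $C^2$-dense intervals *zones* and let $Q$ be their union. Every core is $C^2$-dense and hence lies in a zone, so $U\subseteq W\subseteq Q$. By (2), $|Q|\le C^2|U|$, and every zone $J$ satisfies

$$|W\cap J|\le C\,|U\cap J|<2|J|/C. \tag{3}$$

*Lists.* Give every dyadic interval $I$ of length at least $C$ a write list and a read list, each of capacity $2|I|/C$. The write list is $U\cap I$ if $I$ is a core. The read list is $W\cap I$ if $I$ is a zone. All other lists are empty. The contents fit by (2) and (3).

The total capacity is $O((K/C)\log K)$. Sorting $U$ and scanning it once per dyadic level finds the cores and zones, so all lists can be built at cost $\tilde O(K/C)$. The bit $[i\in Q]$ is the XOR of the zone flags of the intervals containing $i$, and is free.

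*Chains.* Put $t_{i,0}=a_i\cdot[i\notin Q]$. In particular $t_{u,0}=0$ for $u\in U$. For $j=1,\dots,L$, do the following.

1. Run Write in every interval on its write list, prescribing $1+t_{u,j-1}$ at $u$. Extend the results by zero and add them to obtain $(z_{i,j})_{i\in G}$.
2. Compute (1) for every $i\in G$.
3. Run Read in every interval $I$ on its read list and the vector $(t_{i,j})_{i\in I}$. Use the results from the zones to attach $t_{u,j}$ to each $u\in U$.

The cores are disjoint, so step 1 gives a vector that has the prescribed values on $U$ and vanishes outside $W$. For $i\in Q\setminus W$, we have $t_{i,0}=0$ and all control bits are zero, so $t_{i,j}=0$ for all $j$. Thus the hypothesis of Read holds in every zone.

By induction on $j$, step 3 returns $t_{u,j}=1+x_{u,j}+\theta_j$. Adding $1+\theta_j$ gives $x_{u,j}$.

*Comparisons.* Suppose that $t_{i,0}=1$. Then $i\notin Q$, so $t_{i,j}$ indicates whether $x_i$ and $\theta$ agree on their first $j$ bits. Hence we may set $\mathrm{eq}_i=t_{i,0}t_{i,L}$.

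The vector $(t_{i,j-1}+t_{i,j})_{j\le L}$ is zero if $x_i=\theta$. Otherwise it has a single one, at the first differing position. In that case $x_i<\theta$ exactly when $\theta$ has a one there.

Let $\lambda=\sqrt L$. Arrange this vector as a $\lambda\times\lambda$ matrix, and let $p_i$ and $q_i$ be its vectors of row sums and column sums. Both are free. Arrange $\theta$ in the same way as a matrix $\Theta$. Then

$$\mathrm{less}_i=t_{i,0}\cdot p_i^{\top}\Theta\,q_i .$$

The formulas for $\mathrm{eq}_i$ and $\mathrm{less}_i$ both give zero when $t_{i,0}=0$, as required.

Strassen's algorithm [19] multiplies two $\lambda\times\lambda$ matrices with $\lambda^{\log7}$ AND gates. One such product computes $\Theta q_i$ for $\lambda$ items. Including the inner product with $p_i$, the cost per item is $\lambda^{(\log7)-1}+\lambda\le2L^{0.91}$.

*Cost.* The chains cost $KL$, and the products $p_i^\top\Theta q_i$ cost at most $2KL^{0.91}$. Computing $t_{i,0}$ and multiplying by it twice costs $3K$. All remaining work costs $\tilde O(K/C)$. ∎

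## B Proof for Exact Top-$k$

**Proof of Theorem 1.** We first assume that $mL$ divides $b$, that $K_m$ divides $n$, and that

$$L\le K_1,\qquad C^2s_{m+1}\le n. \tag{4}$$

We remove these assumptions at the end.

*Invariants.* We show that after every round and every cleanup there is a string $\pi$, of the current prefix length, such that:

- **(I1)** every active item has prefix $\pi$, and every dead item has a larger prefix;
- **(I2)** at least $k$ stashed items have prefix at most $\pi$.

Between blocks we also have:

- **(I3)** the stash consists of $k$ correctly labeled leaders, sorted by prefix, and the last has prefix $\pi$.

Initially all three hold with the empty string.

*Rounds.* We check (I1) and (I2) for the concatenation $\pi\tau_d$. An item that stays active has digit $\tau_d$. An item of group $G$ that dies in this round was active, outside $Q$, and had $\mathrm{less}_i=0$. Its digit therefore satisfies $x_i\ge\theta_G\ge\tau_d$. One of these inequalities is strict, since otherwise it would stay active. Items that were already dead still have a larger prefix. This proves (I1).

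If $\tau_d=2^L-1$, the items that witnessed (I2) before the round still do. Otherwise consider the last decrement. It was caused by at least $k$ active items with digit below $\tau_d+1$. They all join the stash, which proves (I2).

*Stash size.* No digit is below zero, so the threshold never becomes negative. While it has a fixed value, fewer than $k+K_d$ items are found below it, because the counter is below $k$ before each group. The sets $Q$ have total size at most $C^2|S|$. If $|S|\le s_d$ before round $d$, then afterwards

$$|S|\le s_d+C^2s_d+2^L(k+K_d)\le(2+3\cdot2^L)\,C^2s_d\le s_{d+1}.$$

Each block starts with $|S|=k\le s_1$, so no list overflows.

*Cleanup.* Scan has copied all $m$ digits of the old leaders. Consider an item that joined in round $d$. It was active from the start of the block until that round. By (I1), its first $d-1$ digits are $\tau_1,\dots,\tau_{d-1}$. Scan has copied its digits $d+1,\dots,m$, and the checksum gives digit $d$.

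By (I1) and (I3), this item's prefix before the block equals that of the old $k$-th leader, whose label it received. Thus the pairs (label, block) of stashed items compare exactly as their prefixes do.

Let $\pi'$ be the prefix of the new $k$-th leader. By (I2), $\pi'\le\pi$, and equality holds exactly when $\kappa=(h,\tau_1\dots\tau_m)$. The algorithm therefore leaves active precisely the non-leaders with prefix $\pi'$. All other non-leaders have a larger prefix. Hence (I1)–(I3) hold for $\pi'$.

In particular, the leaders hold the $k$ smallest prefixes in order. Truncating keys preserves their weak order, so the $j$-th smallest prefix is the prefix of the $j$-th smallest key. Every emitted block is therefore correct. After the last block, the leaders hold the $k$ smallest keys.

*Cost of a round.* Besides the list $S$, we keep an active flag and a stash flag at each of the $n$ positions. By Lemma 2, the calls to Scan cost

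$$n(L+2L^{0.91}+3)+\tilde O(n/C).$$

For each group, extracting $S\cap G$, storing the copied digits, updating $r$ and $\theta$, and testing $\theta_G=\tau_d$ cost $\tilde O(s_d)$. Over all groups this is $\tilde O(n/C)$.

Counting the bits $\mathrm{less}_i$ with adder trees and updating the flags cost $O(n)$, with an absolute constant. Support turns the indicator vector of $F$ into a list. This and appending the list to $S$ cost $n+\tilde O(n/C+Cs_{d+1})$, which is $n+\tilde O(n/C)$ by (4).

*Cost of a cleanup.* The checksums themselves are free. We multiply each by its item's stash flag, at cost $nL$, and apply Read $L$ times. Recovering the digits, sorting and relabeling cost $\tilde O(s_{m+1})$.

To return the new flags of the stashed items to their positions, we apply Write and multiply the result by the old stash flags. This clears the unspecified coordinates. Keeping or clearing the old active flags costs $n$. The total is at most $nL+3n+\tilde O(n/C)$.

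*Parameters.* Let $C$ be the least power of two that is at least $\log^{\gamma+1}n$. For large $n$, the $\tilde O(n/C)$ terms of a block sum to at most $n$. A block then costs at most

$$n\,mL\left(1+2L^{-0.09}+\frac{c_0}{L}+\frac1m\right)$$

for an absolute constant $c_0$. We may assume $\varepsilon\le1$. Choose $L$ and $m$ so that the last factor is at most $1+\varepsilon/2$.

*Padding.* Suppose that $n$ is large and (4) holds. Append between $1$ and $mL$ zeros to every key, so that $mL$ divides its length. Add fewer than $K_m\le n/C^2$ all-ones items, so that $K_m$ divides their number. The added items exceed all original ones and are not returned. For large $n$, the total cost is at most

$$(1+\varepsilon/2)(1+C^{-2})(b+mL)\,n\le(1+\varepsilon)bn+2mLn.$$

*Remaining cases.* The first condition in (4) holds for large $n$. Also $s_{m+1}\le2k(2^{L+2}C^2)^m$. Thus, if the second condition fails or $n$ is bounded in terms of $\varepsilon$, then $n\le c'k\log^{c'}n$ for some $c'=c'(\varepsilon)$. In this case we sort the (key, position) pairs with Batcher's network of $O(n\log^2n)$ comparators [3]. This costs $O((b+\log n)\,n\log^2n)\le c\,bk\log^cn$ for a suitable $c$. ∎

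## C Proof of the Lower Bounds

**Proof of Theorem 2.** Let $g_1,\dots,g_A$ be the AND gates in topological order.

A Boolean function of degree $D$ needs at least $D-1$ AND gates [18]. The product of the $b$ bits of the minimum equals the product of all $bn$ input bits. Hence $A+b-1\ge bn-1$, which is the first bound.

For the second bound, we count the gates that consume an input dimension and the gates that complete an output dimension. We then show that few gates do both.

*Setup.* Let $w=b-\lceil\log(k+1)\rceil$, which we may assume is positive. For an injection $p:[k]\to[n]$, set the top $b-w$ bits of item $p(r)$ to the number $r-1$, and those of all other items to $k$. Write $y_i\in\mathbb F_2^w$ for the low bits of item $i$. The low bits of the $r$-th output are then $y_{p(r)}$. We regard every wire as a function of $(p,y)$.

Let $R_t$ be the $\mathbb F_2$-span of $g_1,\dots,g_t$, the bits of $y$, and all functions of $p$ alone. Both inputs of $g_t$ lie in $R_{t-1}$. For $\varphi=(\varphi_1,\dots,\varphi_k)\in(\mathbb F_2^w)^k$, define

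$$f_\varphi(p,y)=\sum_{r=1}^k\langle\varphi_r,y_{p(r)}\rangle,\qquad O_t=\{\varphi:f_\varphi\in R_t\}.$$

Every $f_\varphi$ is a sum of output bits, so $\dim O_A=kw$. The quotient $O_t/O_{t-1}$ embeds in $R_t/R_{t-1}$ and has dimension at most one. Call $t$ an *output step* if $O_t\ne O_{t-1}$. Let $E_t\subseteq\mathbb F_2^w$ be the span of all components of all members of $O_t$.

*Restrictions.* We construct decreasing subspaces $V_t\subseteq(\mathbb F_2^w)^n$ and, for each $p$, decreasing cosets $X_t^p$ of $V_t$. Initially these are the whole space.

Call a function $f$ *$t$-uniform* if there is a linear form $\mu$, independent of $p$, such that $f(p,y)+\mu(y)$ is constant on $X_t^p$ for each $p$. These functions form a vector space, and they remain uniform as $t$ grows. We maintain that every member of $R_t$ is $t$-uniform. This is clear for $t=0$.

If $g_t$ is $(t-1)$-uniform, change nothing. Otherwise call $t$ an *input step*. The two inputs of $g_t$ are $(t-1)$-uniform. Their linear forms cannot both vanish on $V_{t-1}$, since $g_t$ would then be constant on each coset. Choose an input whose form $\mu$ does not vanish there, and let $X_t^p$ be the part of $X_{t-1}^p$ where that input is zero. This is a coset of $V_t=V_{t-1}\cap\ker\mu$, and $g_t$ vanishes on it. The invariant is preserved, and the dimension drops by one.

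*Uniform outputs.* We claim that $f_\varphi$ is $t$-uniform if and only if

$$\langle\varphi_r,v_i+v_{i'}\rangle=0\quad\text{for all } r,i,i' \text{ and all } v\in V_t. \tag{5}$$

Each $f_\varphi(p,\cdot)$ is linear, so uniformity means that its restriction to $V_t$ does not depend on $p$. Condition (5) implies this. Conversely, since $k<n$, for any $r$ and $i\ne i'$ there are two injections that send $r$ to $i$ and to $i'$ and agree elsewhere. Comparing them gives (5).

It follows that every vector of $E_t$ is orthogonal to $v_i+v_{i'}$ for all $v\in V_t$.

*Counting.* At $t=0$, this gives $E_0=0$ and hence $O_0=0$. There are therefore exactly $kw$ output steps.

At $t=A$, we have $E_A=\mathbb F_2^w$. Every $v\in V_A$ thus has $v_1=\dots=v_n$, so $\dim V_A\le w$. There are therefore at least $(n-1)w$ input steps.

Finally, let $t$ be an output step with $E_t=E_{t-1}$, and take $\varphi\in O_t\setminus O_{t-1}$. Then $g_t+f_\varphi\in R_{t-1}$. The components of $\varphi$ lie in $E_{t-1}$, so $f_\varphi$ is $(t-1)$-uniform by (5). Hence $g_t$ is $(t-1)$-uniform too, and $t$ is not an input step.

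Every step of both kinds therefore increases $\dim E_t$, which can happen at most $w$ times. We conclude that

$$A\ge(n-1)w+kw-w=(n+k-2)\,w. \qquad∎$$
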